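# How much imprecision must be added to fuzzy data to obtain a median?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tukey depth of a fuzzy set does not change when a fuzzy set $B$ is added both to it and to the data. In dimension $p\ge2$, the maximal depth can nevertheless increase. For bounded data, any depth $\tau<1/2$ is reached with a summand $B$ contained in $\tau/(1-2\tau)$ times the convex hull of the data. We construct samples of polytopes showing that, for $p\ge 2$, this factor is optimal up to an error of at most $4\cdot2^{-(p-1/\tau)/3}$. For samples of size $n\ge3$ in dimension $p\ge3$, the worst-case factor needed to reach depth $1/2$ is exactly $(n-1)/2$ if $n$ is odd and $(n-2)/4$ if $n$ is even. There is also a continuous distribution on the circle for which no summand gives depth $1/2$. As a by-product, for $p\geq2$ we separate the two forms of affine invariance considered by González-De La Fuente, Nieto-Reyes and Terán.

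## 1. Introduction

Tukey [12] proposed in 1975 to measure the centrality of a point by the least probability of a halfspace containing it. On the real line there is always a point of depth at least $1/2$, namely a median. In $\mathbb R^p$ one can only guarantee $1/(p+1)$, by a theorem of Rado [6].

González-De La Fuente, Nieto-Reyes and Terán [3] extended this depth to fuzzy sets. For $p=1$ and under a uniqueness assumption, their Theorem 6.4 identifies the deepest fuzzy set with the 1-median of Sinova et al. [10]. The reason is that the pointwise median of the support functions of the data is again a support function. In [4] they call the resulting fuzzy sets support medians, and remove the uniqueness assumption. They also show that three points in the plane may have no support median [4, Example 3.3].

That obstruction does not survive the transformations under which fuzzy depth is invariant. Property P1 of [3] allows us to add the same fuzzy set $B$ to all observations, which leaves the depth of each of them unchanged. However, fuzzy sets cannot be subtracted, so the new sample has candidates for a center which are not of the form $A+B$. For instance, three points in the plane acquire a support median when their own triangle is added to them.

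Adding $B$ makes the data less precise. Our objective is to find how large $B$ must be, relative to the convex hull of the data, for a prescribed depth to be reached. This measures how far the one-dimensional theory can be carried to $\mathbb R^p$. The main results are three lower bounds.

1. For bounded data and $\tau<1/2$, a simple construction reaches depth $\tau$ with relative size $\tau/(1-2\tau)$. For $p\ge 2$, no construction improves on this in the worst case by more than $\min\{1,4\cdot2^{-(p-1/\tau)/3}\}$ (Theorem 4.1).
2. For samples of size $n\ge3$ and $p\ge3$, the worst-case relative size needed for a support median is $(n-1)/2$ for odd $n$ and $(n-2)/4$ for even $n$. The same holds in the plane whenever $4\nmid n$ (Theorem 5.1).
3. There is a bounded random vector in the plane, with a unique median in every direction, to which no summand gives a support median (Theorem 5.3).

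The last paragraph of [3] asks whether a function can be invariant under crisp affine maps without satisfying P1. For $p\ge2$, the Tukey depth divided by its supremum turns out to be such a function, and it retains the other depth properties.

The upper bound uses a known idea: a trimmed mean is a difference of two upper tail averages. Those averages define the zonoid regions of Koshevoy and Mosler [5], and Cascos, Li and Molchanov [2] use such sublinear expectations for random sets.

The closest work to our lower bounds concerns decompositions of a given piecewise linear function into a difference of convex functions with few pieces [1,11]. In particular, Brandenburg, Grillo and Hertrich [1] show that the median of the coordinates of a vector has a unique minimal decomposition among those compatible with a fixed polyhedral complex. There the dimension grows with the number of observations. Here the dimension is fixed, we measure size instead of counting pieces, and the function to be decomposed may be anything between two quantile functions. For differences of general support functions, see [8].

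Section 2 fixes the notation. Section 3 formulates the problem and gives the upper bound. Section 4 treats depths below $1/2$, Section 5 support medians, and Section 6 the two invariance properties. The proofs are collected in Section 7, and Section 8 indicates what remains open.

## 2. Preliminaries and notation

### 2.1. Fuzzy sets and fuzzy random variables

We write $\mathcal F_c(\mathbb R^p)$ for the class of functions $A:\mathbb R^p\to[0,1]$ whose levels $A_\alpha=\{A\ge\alpha\}$, $\alpha\in(0,1]$, and closed support $A_0$ are non-empty, compact and convex. A compact convex set $K$ is identified with its indicator function $I_K$, and $h_K(u)=\max_{x\in K}\langle u,x\rangle$ for $u\in\mathbb R^p$.

The support function of $A$ is $s_A(u,\alpha)=h_{A_\alpha}(u)$, and its spread is $(s_A(u,\alpha)+s_A(-u,\alpha))/2$. Sums and linear images are taken level by level, so $s_{A+B}=s_A+s_B$. The metric $d_r$ is the $L^r$-norm in $\alpha$ of the Hausdorff distance between levels. The metric $\rho_r$ is the $L^r$-distance between support functions on $\mathbb S^{p-1}\times[0,1]$.

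A fuzzy random variable $\mathcal X$ is a map into $\mathcal F_c(\mathbb R^p)$ whose levels are random compact sets. It is *bounded* if $\mathcal X_0$ lies almost surely in a fixed compact convex set. The smallest such set is denoted by $K(\mathcal X)$. A *sample of size $n$* is a variable taking $n$ values, not necessarily distinct, with probability $1/n$ each.

### 2.2. The Tukey depth

The depth introduced in [3, Definition 6.1] is

$$D_{FT}(A;\mathcal X)=\inf_{u,\alpha}\min\{\mathbb P(s_{\mathcal X}(u,\alpha)\le s_A(u,\alpha)),\ \mathbb P(s_{\mathcal X}(u,\alpha)\ge s_A(u,\alpha))\}.$$

By homogeneity, $u$ may range over the sphere or over $\mathbb R^p$. This function satisfies the following property [3, Theorem 6.6].

**(P1.)** $D(M\cdot A+B;M\cdot\mathcal X+B)=D(A;\mathcal X)$ for all non-singular matrices $M$ and all $A,B\in\mathcal F_c(\mathbb R^p)$.

We denote the maximal depth by

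$$\delta(\mathcal X)=\sup_{A\in\mathcal F_c(\mathbb R^p)}D_{FT}(A;\mathcal X).$$

A fuzzy set $A$ is a *support median* [4] if $s_A(u,\alpha)$ is a median of $s_{\mathcal X}(u,\alpha)$ for all $u,\alpha$. Equivalently, $D_{FT}(A;\mathcal X)\ge1/2$.

## 3. Maximal depth and the addition of a fuzzy set

Omitting the arguments $(u,\alpha)$, we have

$$D_{FT}(A;\mathcal X+B)=\inf_{u,\alpha}\min\{\mathbb P(s_{\mathcal X}\le s_A-s_B),\ \mathbb P(s_{\mathcal X}\ge s_A-s_B)\}.\tag{1}$$

Property P1 gives $\delta(\mathcal X+B)\ge\delta(\mathcal X)$, and the inequality can be strict.

**Example 3.1.** Let $\mathcal X$ be the sample of three points $x_1,x_2,x_3$ in [4, Example 3.3], so that $\delta(\mathcal X)=1/3$. Take

$$B=\operatorname{conv}\{x_1,x_2,x_3\},\qquad A=\operatorname{conv}\{x_1+x_2,\ x_1+x_3,\ x_2+x_3\}.$$

Then $s_B$ is the largest of the three numbers $\langle u,x_i\rangle$, and $s_A$ is the sum of the two largest. Their difference is the median, whence $D_{FT}(A;\mathcal X+B)=2/3$.

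We measure summands in an affine invariant way.

**Definition 3.2.** For a bounded $\mathcal X$, the *relative size* of $B$ and the *cost of depth $\tau$* are

$$R(B;\mathcal X)=\inf\{t\ge0:B_0\subseteq tK(\mathcal X)+x\text{ for some }x\in\mathbb R^p\},$$

$$\Lambda(\mathcal X,\tau)=\inf\{R(B;\mathcal X):\delta(\mathcal X+B)\ge\tau\},$$

with $\inf\emptyset=\infty$. The supremum of $\Lambda(\mathcal X,\tau)$ over all bounded $\mathcal X$ in $\mathcal F_c(\mathbb R^p)$ is denoted by $\Lambda_p(\tau)$.

Support medians always exist on the line [4], so $\Lambda_1(\tau)=0$ for $\tau\le1/2$. In general we have the following bound.

**Proposition 3.3.** *Let $\mathcal X$ be bounded and $\tau\in(0,1/2)$. There exist $A,B\in\mathcal F_c(\mathbb R^p)$ such that*

$$B_0\subseteq\frac{\tau}{1-2\tau}K(\mathcal X)\qquad\text{and}\qquad D_{FT}(A;\mathcal X+B)\ge\tau.$$

*If $\mathcal X$ is a sample of size $n$ and $\tau=k/n$ for an integer $k$, the depth is at least $(k+1)/n$.*

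The summand has to depend on the data. No fixed $B$, however large, beats Rado's constant.

**Proposition 3.4.** *Let $p\ge2$. For every $B\in\mathcal F_c(\mathbb R^p)$ there is a sample $\mathcal X$ of $p+1$ points with $\delta(\mathcal X+B)=1/(p+1)$.*

## 4. Lower bounds for the cost of depth

Our main result says that the room for improvement in Proposition 3.3 vanishes exponentially fast with the dimension.

**Theorem 4.1.** *For all $p\ge2$ and $\tau\in(0,1/2)$,*

$$\frac{\tau}{1-2\tau}-\min\left\{1,\ 4\cdot2^{-(p-1/\tau)/3}\right\}\ \le\ \Lambda_p(\tau)\ \le\ \frac{\tau}{1-2\tau}.$$

*The lower bound holds even if only samples of polytopes are considered.*

In particular, $\sup_p\Lambda_p(\tau)=\tau/(1-2\tau)$. Moreover, in every fixed dimension $p\geq2$, the worst-case cost of depth $1/2-\varepsilon$ is $1/(4\varepsilon)+O(1)$.

The samples are built from a weighted form of Shapley's balanced collections [9].

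**Definition 4.2.** A *balanced system* of order $q$ and index $\mu>0$ consists of positive rational weights $a_1,\dots,a_q$ with sum $1+\mu$, and a random set $C\subseteq\{1,\dots,q\}$, such that

- $\sum_{i\in C}a_i=1$ almost surely;
- $\mathbb P(i\in C)$ does not depend on $i$.

Taking expectations shows that $\mathbb P(i\in C)=1/(1+\mu)$. For instance, the weights $(1,1)$ with a uniform singleton have index $1$. The weights $(1/2,1/2,1/2)$ with a uniform pair have index $1/2$.

**Proposition 4.3.** *Suppose that there is a balanced system of order $q\le p$ and index $\mu$. Let $m\ge0$ be an integer, $\lambda=\mu+m$ and $\varepsilon>0$. Then there is a sample $\mathcal X$ of polytopes in $\mathbb R^p$ such that, for every $B\in\mathcal F_c(\mathbb R^p)$,*

$$\delta(\mathcal X+B)>\frac{\lambda}{1+2\lambda}\quad\Longrightarrow\quad R(B;\mathcal X)\ge\lambda-\varepsilon.$$

*Its size can be taken to be $N(1+2\lambda)$, for any positive integer $N$ such that all the $Na_i$ are integers.*

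The integer $m$ uses no additional dimensions. We will also see that three more dimensions halve the gaps between the available indices in $[1/2,2]$, which explains the exponent in Theorem 4.1. The proof bounds the spread of the smallest level $B_1$ from below. Hence nothing is gained by using another level, or by comparing spreads instead of requiring an inclusion.

One may prefer to measure $B$ with a metric. If the data lie in the Euclidean unit ball, Proposition 3.3 gives $d_r(B,I_{\{0\}})\le\tau/(1-2\tau)$. Among bounds that do not depend on the dimension, this is optimal too.

**Theorem 4.4.** *Let $\tau\in(0,1/2)$ and $\varepsilon>0$. There exist $p$ and a sample $\mathcal X$ of polytopes in the unit ball of $\mathbb R^p$ such that $\delta(\mathcal X+B)\ge\tau$ implies*

$$d_r(B,I_{\{0\}})\ge\frac{\tau}{1-2\tau}-\varepsilon\qquad\text{for all }r\in[1,\infty].$$

## 5. Support medians

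Let $\Lambda_p^{(n)}$ be the supremum of $\Lambda(\mathcal X,1/2)$ over all samples of size $n$ in $\mathcal F_c(\mathbb R^p)$. Sample depths take finitely many values, so this is the worst-case cost of a support median.

**Theorem 5.1.** *Let $n\ge3$. Assume that $p\ge3$, or that $p=2$ and $n$ is not a multiple of $4$. Then*

$$\Lambda_p^{(n)}=\begin{cases}(n-1)/2,& n\text{ odd},\\ (n-2)/4,& n\text{ even}.\end{cases}$$

**Remark 5.2.** For odd $n$ the univariate medians are unique. A support median of $\mathcal X+B$ is then the only fuzzy set of depth at least $1/2$. It also minimizes $E[\rho_1(\mathcal X+B,\cdot)]$, since it minimizes the expected absolute deviation at each $(u,\alpha)$. Thus, for samples of odd size, the coincidence of the deepest set and the 1-median in [3, Theorem 6.4] holds in every dimension after adding a suitable $B$.

This way of obtaining a median does not extend from samples to distributions, even for precise data.

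**Theorem 5.3.** *There exist $c>0$ and a random vector $Y$ on the unit circle, with a continuous positive density with respect to arc length, such that $\mathcal X=I_{\{Y\}}$ satisfies*

$$\delta(\mathcal X+B)\le\frac12-\frac{c}{(1+R)\log^4(2+R)},\qquad R=R(B;\mathcal X)<\infty,$$

*for every $B\in\mathcal F_c(\mathbb R^2)$. In particular, no $\mathcal X+B$ has a support median.*

With relative size $R$, Proposition 3.3 reaches depth $1/2-1/(4R+2)$. So a single distribution shows that this rate is optimal up to a logarithmic factor.

## 6. Relationship between the invariance properties

Call *crisp P1* the restriction of P1 to summands $B=I_{\{b\}}$, $b\in\mathbb R^p$. The class $\mathcal H=\{\mathcal X:\delta(\mathcal X)>0\}$ contains all samples and is closed under the transformations in P1. On it, define the normalized depth

$$D^*(A;\mathcal X)=D_{FT}(A;\mathcal X)/\delta(\mathcal X).$$

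**Corollary 6.1.** *Let $p\ge2$. The function $D^*$ satisfies crisp P1 but not P1. It satisfies the remaining properties of semilinear and geometric depth in [3]: P2 for $F$-symmetry, P3a, P4a, and P3b and P4b for $\rho_r$, $1<r<\infty$.*

## 7. Proofs

Whenever $A$ and $B$ are given, we write $F=s_A(\cdot,1)$ and $G=s_B(\cdot,1)$. Both functions are convex and positively homogeneous. If $K(\mathcal X)\subseteq K$, Definition 3.2 gives

$$G(u)+G(-u)\le R(B;\mathcal X)\,\bigl(h_K(u)+h_K(-u)\bigr)\tag{2}$$

whenever $R(B;\mathcal X)$ is finite.

**Proof of Proposition 3.3.** Let $\xi_{u,\alpha}$ be the quantile function of $s_{\mathcal X}(u,\alpha)$. For $t\in(0,1)$, set

$$Z_t(u,\alpha)=\int_{1-t}^1\xi_{u,\alpha}(s)\,ds=\max\{E[Ws_{\mathcal X}(u,\alpha)]:0\le W\le1,\ E[W]=t\}.$$

The maximum is attained by taking $W=1$ above the $(1-t)$-quantile, $W=0$ below it, and a suitable constant at it.

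The second expression shows that $Z_t$ is sublinear in $u$, non-increasing in $\alpha$, and at most $t\,h_{K(\mathcal X)}(u)$. It also gives

$$|Z_t(u,\alpha)-Z_t(u,\beta)|\le E|s_{\mathcal X}(u,\alpha)-s_{\mathcal X}(u,\beta)|.$$

By dominated convergence, $Z_t(u,\cdot)$ is left continuous on $(0,1]$ and right continuous at $0$. Consider the compact convex sets with support functions $Z_t(\cdot,\alpha)$. They are nested, the set at $\alpha>0$ is the intersection of those at $\beta<\alpha$, and the set at $0$ is the closure of the union of the others. So they are the levels of a fuzzy set.

Define $A$ and $B$ by $s_A=Z_{1-\tau}/(1-2\tau)$ and $s_B=Z_\tau/(1-2\tau)$. The inclusion for $B_0$ holds, and

$$s_A(u,\alpha)-s_B(u,\alpha)=\frac1{1-2\tau}\int_\tau^{1-\tau}\xi_{u,\alpha}(s)\,ds\in[\xi_{u,\alpha}(\tau),\xi_{u,\alpha}(1-\tau)].$$

By (1), the depth is at least $\tau$. For a sample and $\tau=k/n$, this average lies between the $(k+1)$-th smallest and the $(k+1)$-th largest value, which gives depth at least $(k+1)/n$. $\square$

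**Proof of Proposition 3.4.** Choose a unit vector $v$ such that $\langle v,\cdot\rangle$ has a unique maximizer $b$ in $B_1$. For instance, take the direction from a point outside $B_1$ to a point of $B_1$ farthest from it. Let $x_1,\dots,x_p$ be affinely independent points of $v^\perp$, let $x_{p+1}=-v$, and let $\mathcal X$ be this sample.

Each value of $\mathcal X+B$ has depth at least $1/(p+1)$. Suppose that some $A$ has larger depth. By (1), $F(u)-G(u)$ lies between the second smallest and the second largest of the $\langle u,x_i\rangle$. In particular $F(v)=G(v)$. Take $a\in A_1$ with $\langle v,a\rangle=F(v)$, so that $a-b\in v^\perp$.

For $w\in v^\perp$ and $t\downarrow0$,

$$F(v+tw)\ge F(v)+t\langle w,a\rangle,\qquad G(v+tw)=G(v)+t\langle w,b\rangle+o(t),$$

the latter because $b$ is unique [7, Theorem 1.7.2]. Hence $\langle w,a-b\rangle$ is at most the second largest of $\langle w,x_1\rangle,\dots,\langle w,x_p\rangle$.

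Apply this to the linear part of each barycentric coordinate with respect to $x_1,\dots,x_p$. It follows that all barycentric coordinates of $a-b$ are non-positive. This is impossible, since their sum is $1$. $\square$

The next two lemmas prepare the proof of Proposition 4.3.

**Lemma 7.1.** *Let $\lambda>0$, and let $P_1,\dots,P_s$ be compact convex sets containing $0$, with positive weights of sum $1+\lambda$. Give weight $\lambda$ to an additional set $\{0\}$, and let $\mathcal X$ take these values with probabilities proportional to the weights. If $D_{FT}(A;\mathcal X+B)>\lambda/(1+2\lambda)$, then*

$$\min_i h_{P_i}(u)\le F(u)-G(u)\le t$$

*for all $u$ and $t$ such that the $P_i$ with $h_{P_i}(u)\le t$ have total weight at least $1$.*

**Proof.** The total weight is $1+2\lambda$. If the first inequality fails, only the additional set can have support value at most $F(u)-G(u)$, and its weight is $\lambda$. If the second fails then, as $t\ge0$, only the $P_i$ with $h_{P_i}(u)>t$ can have support value at least $F(u)-G(u)$. Their weight is at most $\lambda$. Both cases contradict (1). $\square$

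Fix integers $m\ge0$ and $L\ge m+1$. For $c\in\{0,\dots,m\}$, let $J_c$ consist of $-L$, $L$ and the integers $j\in[-L,L]$ with $j\equiv c\pmod{m+1}$. Put

$$\ell_j(t)=\frac jL\,t+\frac{L^2-j^2}{2L^3},\qquad\varphi_c=\max_{j\in J_c}\ell_j,\qquad\gamma_L=\Bigl(1-\frac{m+1}{2L}\Bigr)\Bigl(1-\frac1L\Bigr).$$

Thus the tangents to a parabola are distributed cyclically among $m+1$ convex functions.

**Lemma 7.2.** *The following hold.*

*(a) $|t|\le\varphi_c(t)\le1$ on $[-1,1]$, and $\varphi_c(0)\le1/(2L)$.*

*(b) The function $\varphi_0$ is even, and the change $t\mapsto-t$ permutes $\varphi_1,\dots,\varphi_m$.*

*(c) If $f,g:\mathbb R\to\mathbb R$ are convex and $f-g=\min_c\varphi_c$ on $[-1,1]$, then*

$$\tfrac12\bigl(g(1)+g(-1)\bigr)-g(0)\ge m\gamma_L.$$

**Proof.** We have $\ell_{\pm L}(t)=\pm t$ and $\ell_j(0)\le 1/(2L)$. With $s=|j|/L$, we also have $\ell_j(t)\le s+(1-s^2)/2\le1$ on $[-1,1]$. This gives (a). Part (b) follows from $\ell_j(-t)=\ell_{-j}(t)$.

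Part (c) is just convexity if $m=0$, so let $m\ge1$. Writing $x=L^2t$,

$$\ell_j(t)=\frac{L^2+x^2-(x-j)^2}{2L^3},\qquad\varphi_c(t)=\frac{L^2+x^2-\operatorname{dist}(x,J_c)^2}{2L^3}.$$

Take an integer $j$ with $-L<j<L-m$, and suppose $|x-j-m/2|<1/2$. The $m+1$ integers nearest to $x$ are $j,\dots,j+m$, and each $J_c$ contains exactly one of them. The farthest of them from $x$ is $j$ or $j+m$. Therefore

$$\min_c\varphi_c=\min\{\ell_j,\ell_{j+m}\}\quad\text{near }t_j=(j+m/2)/L^2.$$

The slope of $f-g$ thus drops by $m/L$ at $t_j$. Since $f$ is convex, the slope of $g$ rises there by at least $m/L$. Consequently $g(t)-\frac m{2L}\sum_j|t-t_j|$ is convex, and

$$\tfrac12\bigl(g(1)+g(-1)\bigr)-g(0)\ge\frac m{2L}\sum_j(1-|t_j|).$$

There are $2L-m-1$ distinct points $t_j$, all with $|t_j|<1/L$. This proves (c). $\square$

**Proof of Proposition 4.3.** We place the sample in the coordinate subspace $\mathbb R^q$ and only use directions in that subspace.

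*Step I. The sample.* Let $Q=\operatorname{conv}\{\pm e_1,\dots,\pm e_q\}$, so $h_Q(u)=\|u\|_\infty$. Define the polytopes

$$P_{i,c}=\operatorname{conv}\bigcup_{j\in J_c}\Bigl(\frac jL\,e_i+\frac{L^2-j^2}{2L^3}\,Q\Bigr).$$

If $\|u\|_\infty=1$, then $h_{P_{i,c}}(u)=\varphi_c(u_i)$. By Lemma 7.2(a), $0\in P_{i,c}\subseteq Q$. Assign

- weight $a_i$ to $P_{i,0}$, for $i=1,\dots,q$;
- weight $1$ to $P_{1,c}$, for $c=1,\dots,m$;
- weight $\lambda$ to $\{0\}$.

This defines a variable $\mathcal X$ as in Lemma 7.1. Multiplying the weights by $N$ makes them integers, so $\mathcal X$ is a sample of size $N(1+2\lambda)$.

*Step II. Segments on which $F-G$ is determined.* Suppose $\delta(\mathcal X+B)>\lambda/(1+2\lambda)$, and choose $A$ whose depth exceeds that value. Let $\sigma$ be uniform on $\{-1,1\}^q$ and independent of $C$. Define $u(t)$ by

$$u(t)_i=\begin{cases}t\sigma_i,&i\in C,\\ \sigma_i,&i\notin C.\end{cases}$$

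The complement of $C$ is non-empty because $\mu>0$. So $\|u(t)\|_\infty=1$ for $|t|\le1$.

At $u(t)$, the polytopes $P_{i,c}$ with $i\notin C$ have the largest possible support value, $1$. The $P_{i,0}$ with $i\in C$ have value $\varphi_0(t)$ and total weight $1$. If $1\in C$, then $P_{1,1},\dots,P_{1,m}$ have values $\varphi_1(t),\dots,\varphi_m(t)$ in some order, each with weight $1$.

In every case, the least value is attained with total weight at least $1$. Lemma 7.1 yields, for $|t|\le1$,

$$F(u(t))-G(u(t))=\begin{cases}\min_c\varphi_c(t),&1\in C,\\ \varphi_0(t),&1\notin C.\end{cases}\tag{3}$$

*Step III. Averaging.* Put $\bar g=E[G(\sigma)]$ and $w=u(0)$. By (3) and Lemma 7.2(a),

$$F(\sigma)=G(\sigma)+1,\qquad F(w)\le G(w)+\frac1{2L}.$$

Given $C$, both $u(1)$ and $u(-1)$ are uniform on $\{-1,1\}^q$. Using Lemma 7.2(c) if $1\in C$, and convexity otherwise, we obtain

$$E[G(w)]\le\bar g-\frac{m\gamma_L}{1+\mu}.$$

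Since the system is balanced, $E[w\mid\sigma]=\frac\mu{1+\mu}\sigma$. Jensen's inequality for $F$ now gives

$$\frac\mu{1+\mu}(\bar g+1)\le E[F(w)]\le\bar g-\frac{m\gamma_L}{1+\mu}+\frac1{2L},$$

that is,

$$\bar g\ge\mu+m\gamma_L-\frac{1+\mu}{2L}.$$

The right-hand side does not depend on $A$ or $B$, and exceeds $\lambda-\varepsilon$ for large $L$. Finally, $\sigma$ is symmetric and $h_Q(\pm\sigma)=1$, so (2) gives $R(B;\mathcal X)\ge\bar g$. $\square$

We now construct enough balanced systems.

**Lemma 7.3.** *If there is a balanced system of order $q$ and index $\mu$, then there are balanced systems of*

*(a) order $q$ and index $1/\mu$;*

*(b) order $q+1$ and index $\mu+1$;*

*(c) order $q+j+1$ and index $(\mu+j)/2$, provided that $j\in\{1,2\}$ and $\mu\le j$.*

**Proof.** For (a), divide the weights by $\mu$ and replace $C$ by its complement.

For (b), add an element of weight $1$. Choose that element alone with probability $1/(\mu+2)$, and choose $C$ otherwise. Every element is then chosen with probability $1/(\mu+2)$.

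For (c), halve the weights and add $j+1$ elements of weight $1/2$. Let $\eta=2(1+\mu)/(\mu+j+2)$, which is at most $1$ because $\mu\le j$. With probability $\eta$, choose $C$ together with one uniformly distributed new element. Otherwise, choose a uniformly distributed pair of new elements. The chosen set has weight $1$. Old and new elements are chosen with respective probabilities

$$\frac\eta{1+\mu}=\frac2{\mu+j+2}\qquad\text{and}\qquad\frac{2-\eta}{j+1}=\frac2{\mu+j+2}.\qquad\square$$

**Lemma 7.4.** *For every integer $\nu\ge0$ there is a finite set $T_\nu\subseteq[1/2,2]$, containing $1/2$, $1$ and $2$, whose consecutive elements differ by at most $2^{1-\nu}$. Each of its elements is the index of a balanced system of order at most $3\nu+3$.*

**Proof.** We prove the statement with the stronger requirement that the logarithms of consecutive elements differ by at most $2^{-\nu}\log2$. Take $T_0=\{1/2,1,2\}$, which is obtained from the weights $(1,1)$ by Lemma 7.3(a,b).

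Let $f_j(x)=(x+j)/2$. Define $T_{\nu+1}$ to consist of $f_1(T_\nu\cap[1/2,1])$, $f_2(T_\nu)$ and their reciprocals. By Lemma 7.3(a,c), the order grows by at most $3$.

For $x\le j$ we have $xf_j'(x)/f_j(x)=x/(x+j)\le1/2$. So on that range $f_j$ multiplies logarithmic distances by at most $1/2$, while taking reciprocals preserves them. The four sets thus subdivide the intervals

$$[3/4,1],\qquad[5/4,2],\qquad[1,4/3],\qquad[1/2,4/5],$$

endpoints included, with logarithmic gaps at most $2^{-\nu-1}\log2$. These intervals cover $[1/2,2]$, which completes the induction. $\square$

**Proof of Theorem 4.1.** The upper bound is Proposition 3.3. Put $\lambda=\tau/(1-2\tau)$, so that $1/\tau=2+1/\lambda$.

Call $\lambda'$ *available* if it has the form $\mu+m$ required in Proposition 4.3. If $\lambda'<\lambda$ is available, then $\tau>\lambda'/(1+2\lambda')$ and therefore $\Lambda_p(\tau)\ge\lambda'$. All positive integers are available, so $\Lambda_p(\tau)\ge\lambda-1$. This settles the case $p<1/\tau$.

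Otherwise, let $\nu=\lfloor(p-1/\tau)/3\rfloor$. Since $1/\tau>2$, we have $p\ge3\nu+3$. As $2^{1-\nu}\le4\cdot2^{-(p-1/\tau)/3}$, it suffices to find an available $\lambda'$ with $0<\lambda-\lambda'\le2^{1-\nu}$.

If $\lambda>1/2$, write $\lambda=m+x$ with an integer $m\ge0$ and $x\in(1/2,2]$. Let $\mu$ be the largest element of $T_\nu$ smaller than $x$, and take $\lambda'=\mu+m$.

If $\lambda\le1/2$, write $1/\lambda=m+x$ with an integer $m\geq1$ and $x\in[1,2)$. Let $\mu$ be the least element of $T_\nu$ greater than $x$. By Lemma 7.3(a,b), $\lambda'=1/(\mu+m)$ is the index of a system of order at most

$$3\nu+3+m\le3\nu+2+1/\lambda\le p.$$

Moreover, $0<\lambda-\lambda'\le\lambda^2(\mu-x)\le2^{1-\nu}$. $\square$

**Proof of Theorem 4.4.** Choose positive integers $k,d$ with $0<\tau/(1-2\tau)-k/d<\varepsilon/2$. Put $N=k+d$, fix $\kappa\in(0,1)$, and write $b_i=1+(i-1)\kappa$. Note that $b_i\ge i\kappa$.

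*Step I. A tree of simplices.* A *frame* is a set of $N$ unit vectors with pairwise inner products $\kappa$, colored with the $N$ different colors $1,\dots,N$. For a finite set $S$ of vectors, $v_S$ denotes their sum.

Starting from one frame, we construct $L$ further generations of frames, adding dimensions as needed. We maintain the property that any two distinct vectors have inner product at most $\kappa$.

For each frame $\Phi$ in the current generation and each $k$-subset $S\subset\Phi$ in turn, let $y=(\kappa/b_k)v_S$. Then $\|y\|^2=k\kappa^2/b_k\le\kappa$. Choose $z_1,\dots,z_d$ orthogonal to all previous vectors, with

$$\|z_i\|^2=1-\|y\|^2,\qquad\langle z_i,z_j\rangle=\kappa-\|y\|^2\quad(i\ne j).$$

This is possible because the prescribed Gram matrix is $(1-\kappa)$ times the identity plus a constant non-negative matrix. Give the $i$-th color missing from $S$ to both $y+z_i$ and $y-z_i$. The sets

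$$S\cup\{y+z_1,\dots,y+z_d\},\qquad S\cup\{y-z_1,\dots,y-z_d\}$$

are declared children of $\Phi$. They are frames, since $\langle y,x\rangle=\kappa$ for $x\in S$. For any other previous vector $x$, we have $\langle y,x\rangle\le k\kappa^2/b_k\le\kappa$. Also $\langle y+z_i,y-z_j\rangle\le\|y\|^2\le\kappa$. So the property is maintained.

Let $P_i$ be the convex hull of $0$ and all vectors of color $i$. Give weight $1/d$ to each $P_i$ and weight $k/d$ to $\{0\}$. This defines a sample $\mathcal X$ in the unit ball.

*Step II. Growth along the tree.* If $\delta(\mathcal X+B)\ge\tau$, then Lemma 7.1 applies to some $A$, with $\lambda=k/d$. Let $\Phi$ be a frame and $S\subset\Phi$ a $k$-subset. At $v_\Phi$, every $P_i$ has support value at least $b_N$. At $v_S$, the $d$ polytopes whose colors are missing from $S$ have support value at most $k\kappa$. Hence

$$F(v_\Phi)\ge G(v_\Phi)+b_N,\qquad F(v_S)\le G(v_S)+k\kappa.$$

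Now $v_\Phi$ is $N/k$ times the average of the $v_S$. The sums of the two children associated with $S$ have average $v_S+dy=(b_N/b_k)v_S$. Let $g_l$ be the average of $G(v_\Phi)$ over generation $l$. By the sublinearity of $F$ and $G$,

$$g_l+b_N\le\theta g_{l+1}+N\kappa,\qquad\theta=\frac{Nb_k}{kb_N}=1+\frac{d(1-\kappa)}{kb_N}.$$

With $g^*=kb_N/d$, this reads $\theta(g^*-g_{l+1})\le g^*-g_l$. Therefore $\theta^L(g^*-g_L)\le g^*-g_0$.

Let $\beta=\max_{x\in B_1}\|x\|$. Since $\|v_\Phi\|^2=Nb_N$, we have $|g_l|\le\beta\sqrt{Nb_N}$. It follows that

$$\beta\ge\frac kd\sqrt{\frac{b_N}N}\cdot\frac{\theta^L-1}{\theta^L+1}\ge\frac kd\sqrt\kappa\cdot\frac{\theta^L-1}{\theta^L+1}.$$

Taking first $\kappa$ close to $1$ and then $L$ large gives $\beta\ge k/d-\varepsilon/2$. Every level of $B$ contains $B_1$, so $d_r(B,I_{\{0\}})\ge\beta$. $\square$

**Proof of Theorem 5.1.** Apply Proposition 3.3 with $k=\lceil n/2\rceil-1$. It gives depth at least $1/2$ with relative size at most $k/(n-2k)$, which is the stated value.

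For the converse, let $\lambda$ be the stated value. Since $1/2>\lambda/(1+2\lambda)$, it suffices to apply Proposition 4.3 with the following choices.

| Sample size | Weights | $\mu$ | $m$ | $N$ |
|---|---|---|---|---|
| $n$ odd | $(1,1)$ | $1$ | $(n-3)/2$ | $1$ |
| $n\equiv2\pmod4$ | $(1,1)$ | $1$ | $(n-6)/4$ | $2$ |
| $n\equiv0\pmod4$ | $(1/2,1/2,1/2)$ | $1/2$ | $(n-4)/4$ | $2$ |

In each row, $\mu+m=\lambda$ and $N(1+2\lambda)=n$. Only the last row requires $p\ge3$. $\square$

**Proof of Theorem 5.3.** Write $e(\theta)=(\cos\theta,\sin\theta)$, and consider the lacunary series

$$\psi(\theta)=\frac14\sum_{j\ge1}\frac{\cos(3^j\theta)}{j^23^j}.$$

This function is continuously differentiable, with $|\psi|\le1/8$, $|\psi'|\le\pi^2/24$ and $\psi(\theta+\pi)=-\psi(\theta)$.

*Step I. A distribution with median function $\psi$.* Let $a(\theta)=\theta+\arccos\psi(\theta)$. Then $a(\theta+2\pi)=a(\theta)+2\pi$ and $1/2\le a'\le3/2$. Put $Y=e(a(\Theta))$, with $\Theta$ uniform on $[0,2\pi)$. Its density is continuous and at least $1/(3\pi)$. Hence $K(\mathcal X)$ is the unit disc, and each projection $\langle Y,e(\theta)\rangle$ has density at least $2/(3\pi)>1/5$ on $(-1,1)$.

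The arc on which $\langle\cdot,e(\theta)\rangle\ge\psi(\theta)$ corresponds to the angles

$$[\theta-\arccos\psi(\theta),\ \theta+\arccos\psi(\theta)]=[a(\theta-\pi),a(\theta)].$$

It has probability $1/2$, so $\psi(\theta)$ is the median of that projection.

*Step II. A Fourier estimate.* Let $D_{FT}(A;\mathcal X+B)=1/2-\varepsilon$. The projections have no atoms, so $\varepsilon\ge0$. By choosing $c$ small, we may assume $\varepsilon<1/2$. By (1) and Step I, the function $f(\theta)=F(e(\theta))-G(e(\theta))$ satisfies

$$|f|<1,\qquad|f-\psi|\le5\varepsilon.$$

Write $\widehat H(n)=\frac1{2\pi}\int_0^{2\pi}H(\theta)\cos n\theta\,d\theta$. If $H$ is the support function of a planar compact convex set, viewed as a function of $\theta$, then $H''+H$ is a non-negative measure, namely the length measure of the set [7]. Integrating $1\pm\cos n\theta$ against it gives $(n^2-1)|\widehat H(n)|\le\widehat H(0)$.

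By (2), $\widehat G(0)\le R$, and hence $\widehat F(0)\le R+1$. For $n=3^j$, therefore,

$$5\varepsilon\ge\widehat\psi(n)-|\widehat f(n)|\ge\frac1{8j^2n}-\frac{2R+1}{n^2-1}\ge\frac1{8j^2n}-\frac{4(R+1)}{n^2}.$$

Take the least $j\ge1$ with $3^j\ge64j^2(R+1)$. Then $\varepsilon\ge1/(80j^23^j)$. By minimality, $3^j<192j^2(R+1)$, which also implies $j=O(\log(2+R))$. Thus

$$\varepsilon\ge\frac1{15360\,j^4(R+1)}\ge\frac c{(1+R)\log^4(2+R)}$$

for an absolute constant $c>0$. Taking the supremum over $A$ completes the proof. $\square$

**Proof of Corollary 6.1.** The map $A\mapsto M\cdot A+I_{\{b\}}$ is a bijection of $\mathcal F_c(\mathbb R^p)$. Hence $\delta(M\cdot\mathcal X+I_{\{b\}})=\delta(\mathcal X)$, and crisp P1 follows from P1 for $D_{FT}$. The other listed properties hold for $D_{FT}$ by [3, Theorem 6.6]. They concern one $\mathcal X$ at a time, and are preserved under multiplication by a positive constant.

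By Proposition 3.4 with summand $I_{\{0\}}$, there is a sample $\mathcal X$ of size $p+1$ with $\delta(\mathcal X)=1/(p+1)$. Any of its values $A$ has $D^*(A;\mathcal X)=1$. Proposition 3.3 provides $B$ with $\delta(\mathcal X+B)\ge1/2$. Then

$$D^*(A+B;\mathcal X+B)=\frac{1/(p+1)}{\delta(\mathcal X+B)}\le\frac2{p+1}<1,$$

so P1 fails. $\square$

## 8. Concluding remarks

Property P1 preserves the depth of the observations, but for $p\ge2$ it preserves neither the maximal depth nor the absence of a support median. Every sample acquires a support median after a common fuzzy set is added. In the worst case, the size of that set grows linearly with the sample size, already in the plane.

Theorem 4.1 does not give the exact value of $\Lambda_p(\tau)$ in a fixed dimension. Propositions 3.3 and 4.3 do give the exact right limit $\lim_{t\downarrow\tau}\Lambda_p(t)=\tau/(1-2\tau)$ whenever that number is a positive integer and $p\ge2$, or a positive half-integer and $p\ge3$. We do not claim that the rate $2^{-p/3}$ is optimal. Theorem 5.1 does not cover planar samples whose size is a multiple of $4$.

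The samples used for Theorems 4.1, 4.4 and 5.1 consist of polytopes. It would be interesting to find the corresponding constants, in a fixed dimension, when all observations are points.
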